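# SHARP MINIMAX RATES FOR VAREXTROPY IN THE AR(1) MODEL WITHOUT SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately varextropy can be estimated in a stationary AR(1) model whose coefficient $\rho$ is positive and bounded away from one. The innovation density is unknown and lies under a fixed exponential envelope, but need not be smooth. For known $\rho$, the minimax root mean squared error has order $\min\{1,\,n^{-1/2}+\rho^{-1}n^{-3/2}\}$, uniformly in $\rho$. For unknown $\rho$, the term $n^{-1}\sqrt{(\log n)/\rho}$ must be added inside the minimum, even if $\rho$ is known within a factor of two. Thus the root-$n$ rate is attainable exactly when $n\rho\gtrsim1$ in the first case and $n\rho\gtrsim\log n$ in the second. In contrast, the recursive kernel estimators of Zamini, Goodarzi and Salimi, with a Lipschitz kernel, are not uniformly consistent when $\rho$ decreases at least as fast as a power of $n$.

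*Keywords:* Varextropy, Autoregression, Kernel estimator, Minimax lower bound, Adaptation.
*2020 MSC:* Primary 62G05, 62G20, 62M10.

## 1. Introduction

For a random variable $X$ with bounded density $f$ and a Borel set $W$, put $A_q(W)=\int_Wf^q$ and $A_q=A_q(\mathbb R)$. The extropy of Lad et al. [6] is $J(X)=-A_2/2$, and the varextropy of Vaselabadi et al. [14] is

$$VJ(X)=\tfrac14\operatorname{Var}f(X)=\tfrac14\,(A_3-A_2^2).\tag{1}$$

Conditioning on $X\in W$ gives

$$VJ_W=\frac14\left\{\frac{A_3(W)}{A_1(W)^3}-\frac{A_2(W)^2}{A_1(W)^4}\right\}.\tag{2}$$

This is the residual varextropy when $W=(t,\infty)$ and the past varextropy when $W=(-\infty,t]$.

Zamini et al. [15] estimated these quantities from a recursive kernel density estimate. They studied consistency under α-mixing and illustrated their estimators in an AR(1) model with exponential innovations. We ask what the best possible accuracy is in that model when the exponential density is only an envelope for the innovations.

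For independent data, the answer to such a question depends on smoothness. Bickel and Ritov [1] found the threshold $1/4$ for root-$n$ estimation of $A_2$. Birgé and Massart [2] and Kerkyacharian and Picard [4] treated nonquadratic functionals, including $A_3$. Ritov and Bickel [9] showed that, without smoothness, no polynomial rate can be guaranteed for $A_2$.

The marginal density of a linear process is a convolution, and this is known to help. Saavedra and Cao [10] and Schick and Wefelmeyer [12] used it to construct root-$n$ consistent density estimators. Sang et al. [11] obtained root-$n$ asymptotic normality for a kernel estimator of $A_2$ under conditions on the coefficients and the innovations. These results concern a fixed linear filter. They leave open how much dependence is needed to replace smoothness, and what rate is possible with less.

We observe $X_0,\dots,X_n$ from the stationary solution of

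$$X_i=\rho X_{i-1}+\epsilon_i,\tag{3}$$

and $f$ denotes its marginal density. Fix $L\ge5$ and $\bar\rho\in(0,1)$. We assume throughout:

**B₁:** The $\epsilon_i$ are i.i.d., with a density in the class $\mathcal G$ of densities satisfying $g(x)\le Le^{-|x|/L}$.

**B₂:** $0<\rho\le\bar\rho$, where $\rho$ may depend on $n$.

The innovation law and coefficient used in [15] satisfy these conditions with $L=5$ and $\bar\rho=0.2$. Unless stated otherwise, positive constants $c,C$, and the meaning of "large $n$", depend only on $L$ and $\bar\rho$.

**Definition 1.1.** The minimax risk with known coefficient is

$$R_n(\rho)=\inf_T\sup_{g\in\mathcal G}\big\{E_{\rho,g}(T-VJ(X))^2\big\}^{1/2}.$$

The risk $R_n^*(\rho)$ is defined in the same way, with the supremum also taken over coefficients in $[\rho/2,\rho]$.

Our main result is that, for large $n$ and uniformly in $0<\rho\le\bar\rho$,

$$R_n(\rho)\asymp\Delta_n(\rho):=\min\Big\{1,\ \frac1{\sqrt n}+\frac1{\rho n^{3/2}}\Big\},\tag{4}$$

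$$R_n^*(\rho)\asymp\Delta_n^*(\rho):=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{\log n}}{n\sqrt\rho}+\frac1{\rho n^{3/2}}\Big\}.\tag{5}$$

A single estimator attains (5) for all $\rho$. Uniform consistency is therefore possible exactly when $n^{3/2}\rho\to\infty$. The root-$n$ threshold is $\rho\asymp1/n$ for a known coefficient and $\rho\asymp(\log n)/n$ for an unknown one. Both thresholds lie far below the sampling error $n^{-1/2}$ of the empirical autocorrelation.

A logarithmic cost also occurs in adaptation to unknown smoothness, as shown by Efromovich and Low [3]. The cost in (5) has a different origin. The coefficient determines which frequencies of $g$ survive in $f$, and knowing it within a factor of two leaves polynomially many possibilities.

Section 2 constructs the estimators, and Section 3 extends them to residual and past varextropy. The lower bounds are proved in Section 4. Section 5 gives an example on which the estimators of [15] fail.

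## 2. Estimation of varextropy with a data-driven kernel

Write $\varphi_u$ for the characteristic function of a density $u$. From (3),

$$f(x)=E\,g(x-\rho X),\qquad \varphi_f(\omega)=\varphi_g(\omega)\varphi_f(\rho\omega).\tag{6}$$

Thus $f$ is the mean of a kernel estimate computed from the innovations, with kernel $f$ and bandwidth $\rho$. We exploit this convolution structure, as in [10, 12]. By Plancherel's theorem, the kernel needs to be accurate only in the supremum norm of its characteristic function, and this is attainable without smoothness.

We first need dependence bounds that are uniform in $g$ and $\rho$. Let $\beta(k)$ be the absolute regularity coefficients of $(X_i)$, which dominate its α-mixing coefficients.

**Lemma 2.1.** *There is $\gamma<1$, depending only on $L$, such that:*

*(i) $Ee^{|X|/(2L)}\le C$ and $f(x)\le\min\{L,\,Ce^{-|x|/(2L)}\}$;*

*(ii) $|\varphi_f(\omega)|\le\gamma^{k+1}$ whenever $|\omega|\ge\rho^{-k}$, for integers $k\ge0$;*

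*(iii) $\beta(k)\le Ce^{-ck}$.*

*Proof.* Jensen's inequality gives

$$E\exp\Big(\sum_{j\ge0}\frac{\rho^j|\epsilon_j|}{2L}\Big)\le\big(Ee^{|\epsilon_0|/(2L)}\big)^{1/(1-\rho)}\le C.$$

Together with (6), this proves (i).

For a suitable phase $z$, we have $1-|\varphi_g(\omega)|=E\{1-\cos(\omega\epsilon_0-z)\}$. Choose $A=A(L)$ with $P(|\epsilon_0|>A)\le1/4$. If $|\omega|\ge1$ and $0<\eta<1$, the points $x\in[-A,A]$ for which $\omega x-z$ is within $\eta$ of $2\pi\mathbb Z$ have measure at most $2\eta(A+2)$. For $\eta=1/\{8L(A+2)\}$ they have probability at most $1/4$. Hence

$$|\varphi_g(\omega)|\le\gamma:=1-\tfrac12(1-\cos\eta),\qquad|\omega|\ge1.$$

Iterating (6) gives (ii).

Let $p_k$ be the density of $\sum_{0\le j<k}\rho^j\epsilon_j$, and put $D=p_k(\cdot-\rho^kX_0)-p_k$. The Markov property and the identity $f-p_k=ED$ give $\beta(k)\le E\|D\|_1$. Put $l=\lfloor k/2\rfloor$ and split the Fourier integral at $|\omega|=\rho^{-l}$. This yields

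$$\|D\|_2\le\|g\|_2\,(2\gamma^l+\bar\rho^{\,l}|X_0|).$$

The exponential moment bound gives $E\|D\|_1\le\sqrt{2k}\,E\|D\|_2+Ce^{-k/(2L)}$, and (iii) follows. □

For $0\le r\le1$, define

$$e_i(r)=X_i-rX_{i-1}=\epsilon_i+(\rho-r)X_{i-1},\qquad b(y)=e^{-|y|/(4L)}.$$

In particular, $e_i(0)=X_i$.

**Lemma 2.2.** *Let $U$ be a measurable map from $\mathbb R$ to a separable real Hilbert space, with $\|U(y)\|\le B$. For $N\le n$ put*

$$Z=\frac1N\sum_{i=1}^N\{U(e_i(r))-EU(e_i(r))\},\quad\Sigma^2=\int\|U\|^2b,\quad\sigma^2=\sup_{\|h\|\le1}\int\langle U,h\rangle^2b.$$

*Then $E\|Z\|^2\le C\Sigma^2/N$. For $x\ge\log n\ge1$, with probability at least $1-Ce^{-x}$,*

$$\|Z\|\le C\Big(\frac\Sigma{\sqrt N}+\sigma\sqrt{\frac xN}+\frac{Bx^2}N\Big).\tag{7}$$

*Proof.* First let $U$ be real valued, and write $e_i=e_i(r)$. The conditional density of $e_k$ given $X_{k-1}=z$ is at most $Le^{|z|/(4L)}b$. Put $v(z)=E\{U(e_k)\mid X_{k-1}=z\}$. Lemma 2.1(i) gives $EU(e_0)^2\le C\Sigma^2$ and $Ev(X)^4\le C\Sigma^4$. Davydov's covariance inequality with exponents $2$ and $4$ (see [8]) now gives, for $k\ge1$,

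$$|\operatorname{Cov}(U(e_0),U(e_k))|=|\operatorname{Cov}(U(e_0),v(X_{k-1}))|\le C\beta(k-1)^{1/4}\Sigma^2.$$

Summing over $k$ proves the variance bound. Summing over an orthonormal basis extends it to Hilbert spaces.

For (7), we use Talagrand's inequality [5]. It states that if $Y_j$ are independent and centred, $\|Y_j\|\le B'$, and $V=\sup_{\|h\|\le1}\sum_jE\langle Y_j,h\rangle^2$, then

$$\Big\|\sum Y_j\Big\|\le C\Big(E\Big\|\sum Y_j\Big\|+\sqrt{xV}+xB'\Big)$$

with probability at least $1-e^{-x}$. Divide the indices into blocks of length $l=\lceil C'x\rceil$, the last possibly shorter. For $C'$ large, the joint law of the odd blocks is within total variation $N\beta(l)\le Ce^{-x}$ of the product of their laws. The same holds for the even blocks. For either family of independent centred block sums, we have $B'=2Bl$, and the variance bound gives $E\|\sum Y_j\|\le C\Sigma\sqrt N$ and $V\le C\sigma^2N$. This proves (7). □

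We now define the estimators. Put

$$N=\lfloor n/14\rfloor,\qquad\Omega=\exp(\log^3n),\qquad\tau=n^{-1/2}\log^2n.$$

For $a=1,\dots,7$, the $a$th subsample consists of the pairs $(X_{i-1},X_i)$ with $i\in I_a=\{(2a-2)N+1,\dots,(2a-1)N\}$. Write $P_av=N^{-1}\sum_{i\in I_a}v(X_i)$ and $Pv=\int vf$. Ties are resolved by taking the smallest maximizer. If a required choice does not exist, all estimates are set to zero.

*Choice of kernel.* Let

$$\varphi_n(\omega,r)=\frac1N\sum_{j\in I_1}\exp\{\mathrm i\omega e_j(r)\}.$$

Consider the densities supported in $[-n,n]$ that are bounded by $2L$ and have Lipschitz constant at most $\Omega^2$. Fix an $L^1$-dense sequence in this class, and let $K$ be its first member satisfying

$$\sup_{|\omega|\le\Omega^3}|\varphi_K(\omega)-\varphi_n(\omega,0)|\le2\tau.$$

For $r>0$ set

$$K_r(x)=\frac1rK\Big(\frac xr\Big),\qquad f_{a,r}(x)=\frac1N\sum_{i\in I_a}K_r(x-e_i(r)).\tag{8}$$

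*Choice of bandwidth.* If $\rho$ is known, take $\hat r=\rho$. Otherwise, let $w$ be the largest $\omega\in[1,\Omega]$ with $|\varphi_n(\omega,0)|\ge\tau\log n$, taking $w=1$ if there is none. Let $\tilde\rho$ maximize $|\varphi_n(w,r)|$ over $r\in[0,1]$. Let $\mathcal R$ consist of the multiples of $1/(n^2w)$ in $[n^{-3/2},1]$ that are within $2/w$ of $\tilde\rho$. Then $|\mathcal R|\le4n^2+1$. Define

$$S(r)=P_4(f_{2,r}+f_{3,r})-\int f_{2,r}f_{3,r},\qquad\operatorname{pen}(r)=\frac{\sqrt{\log n}}{n\sqrt r}+\frac{\log^8n}n.$$

Choose $\hat r$ to maximize $S(r)-2C_0\operatorname{pen}(r)$ over $\mathcal R$, where $C_0$ is the constant in (17) below. Penalized maximization of this kind was used for quadratic functionals by Laurent and Massart [7].

*Final estimates.* Write $f_a=f_{a,\hat r}$. We use the usual first-order bias correction, with a different subsample in each factor:

$$\begin{aligned}\hat A_1(W)&=P_71_W,\\ \hat A_2(W)&=2P_7(1_Wf_5)-\int_Wf_5f_6,\\ \hat A_3(W)&=3P_7(1_Wf_5f_6)-2\int_Wf_5f_6f_7.\end{aligned}\tag{9}$$

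Each $\hat A_q(W)$ is then truncated to $[0,L^{q-1}]$. Finally, $\widehat{VJ}=\{\hat A_3(\mathbb R)-\hat A_2(\mathbb R)^2\}/4$.

**Theorem 2.3.** *Assume B₁ and B₂, and let $n$ be large. If $\rho\ge n^{-3/2}$ is known, then for every Borel set $W$ and $q=1,2,3$,*

$$\big\{E(\hat A_q(W)-A_q(W))^2\big\}^{1/2}\le\frac C{\sqrt n}\Big(1+\frac1{n\rho}\Big)^{(q-1)/2}.\tag{10}$$

*If $\rho\ge n^{-3/2}$ is unknown, (10) holds with $C\sqrt{\log n}/(n\sqrt\rho)$ added to the right side. Consequently, for all $0<\rho\le\bar\rho$, the root mean squared error of $\widehat{VJ}$ is at most $C\Delta_n(\rho)$ in the known case and $C\Delta_n^*(\rho)$ in the unknown case.*

*Proof.* The last assertion follows from the first two and boundedness, since $\Delta_n=\Delta_n^*=1$ when $\rho<n^{-3/2}$. So let $\rho\ge n^{-3/2}$. Events of probability $O(1/n)$ may be discarded, because the estimates and targets are bounded. In particular, we may treat the seven subsamples as independent, at a total variation cost of $6\beta(N)$. Also, $\max_i|X_i|\le n$ outside an event of probability $O(1/n)$.

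*Step 1: the kernel.* Apply (7), with $x=12\log^3n$, to the real and imaginary parts of $\varphi_n$ on a grid of mesh $\Omega^{-4}$ in $[-\Omega^3,\Omega^3]\times[0,1]$. When $\max_i|X_i|\le n$, both $\varphi_n$ and its mean have Lipschitz constant at most $Cn\Omega^3$. Thus, with probability $1-O(1/n)$,

$$\sup_{|\omega|\le\Omega^3,\ 0\le r\le1}\big|\varphi_n(\omega,r)-\varphi_g(\omega)\varphi_f((\rho-r)\omega)\big|\le\tau.\tag{11}$$

From now on, condition on a first subsample satisfying (11).

Lemma 2.1(ii) gives $|\varphi_f(\omega)|\le1/n$ for $|\omega|\ge\Omega$. Restrict $f$ to $[-n+1,n-1]$, normalize, and convolve with the uniform density on $[-1/(n\Omega),1/(n\Omega)]$. The result belongs to the kernel class, and its characteristic function is uniformly within $3/n$ of $\varphi_f$. Hence $K$ exists. For $|\omega|>\Omega^3$ we have $|\varphi_K(\omega)|\le\|K'\|_1/|\omega|\le2n/\Omega$. Therefore

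$$\|\varphi_K-\varphi_f\|_\infty\le3\tau.\tag{12}$$

Let $\bar f_r=Ef_{a,r}$ for $a\ge2$. This is a density bounded by $L$, with characteristic function $\varphi_g(\omega)\varphi_f((\rho-r)\omega)\varphi_K(r\omega)$. By (6) and Plancherel's theorem,

$$\|\bar f_r-f\|_2\le\sqrt L\,\sup_\omega\big|\varphi_f((\rho-r)\omega)\varphi_K(r\omega)-\varphi_f(\rho\omega)\big|.\tag{13}$$

In particular, $\|\bar f_\rho-f\|_2^2\le C\tau^2$. For known $\rho$, we can go directly to Step 4.

*Step 2: the grid contains a good bandwidth.* By the definition of $w$,

$$|\varphi_f(\omega)|\le2\tau\log n\qquad(|\omega|>w).\tag{14}$$

If $w>1$, then $|\varphi_g(w)|\ge|\varphi_f(w)|\ge\tau(\log n-1)$. The maximizing property of $\tilde\rho$ and (11) imply

$$|\varphi_f((\rho-\tilde\rho)w)|\ge1-\frac2{\log n-1}>\gamma.$$

Thus $|\rho-\tilde\rho|\le1/w$ by Lemma 2.1(ii). This inequality is trivial if $w=1$. It follows that $\mathcal R$ contains a point $r_0$ with $0\le r_0-\rho\le1/(n^2w)$.

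Use (13) at $r_0$. If $\rho|\omega|>w$, both terms inside the absolute value are $O(\tau\log n)$, by (12) and (14). Otherwise $|(r_0-\rho)\omega|\le n^{-1/2}$, and the difference is $O(\tau)$, by (12) and $|\varphi_f'|\le E|X|\le C$. Hence

$$\|\bar f_{r_0}-f\|_2^2\le Cn^{-1}\log^6n.\tag{15}$$

*Step 3: selection.* For $r\in\mathcal R$, write $d_r=\bar f_r-f$ and $u_a=f_{a,r}-\bar f_r$. With probability $1-O(1/n)$, for all $r\in\mathcal R$ and $a=2,3$,

$$\|u_a\|_2\le C\Big(\frac1{\sqrt{nr}}+\sqrt{\frac{\log n}n}\Big),\qquad\|u_a\|_\infty\le C\Big(1+\frac1{nr}\Big)\log^6n.\tag{16}$$

For the first bound, apply (7) in $L^2(\mathbb R)$ to $U(y)=K_r(\cdot-y)$, with $x=3\log n$. Here $B,\Sigma\le Cr^{-1/2}$, while $\sigma\le1$ by Young's inequality. For the second, apply (7) to $U(y)=K_r(z-y)$, with $x=4\log^3n$ and $z$ in a grid of mesh $\Omega^{-3}$ in $[-3n,3n]$. Here $B\le C/r$ and $\Sigma=\sigma\le Cr^{-1/2}$. The grid suffices because $\bar f_r\le L$, while $f_{a,r}$ has Lipschitz constant at most $n^3\Omega^2$ and is supported in $[-3n,3n]$ when $\max_i|X_i|\le n$.

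Put $S_0=\|f\|_2^2+2(P_4-P)f$, which does not depend on $r$. Expanding $S(r)$ gives

$$S(r)-S_0+\|d_r\|_2^2=2(P_4-P)d_r-\langle d_r,u_2+u_3\rangle+(P_4-P)(u_2+u_3)-\langle u_2,u_3\rangle.$$

Each summand on the right has the form $(P_4-P)v$ or $\langle v,u_a\rangle$, with $v\in\{d_r,u_2,u_3\}$ independent of the subsample being averaged. The latter expression is a centred empirical mean of $y\mapsto\int v(z)K_r(z-y)\,dz$, whose $L^2$ and supremum norms do not exceed those of $v$. Conditionally on $v$, (7) therefore bounds each summand by

$$C\big(\|v\|_2\sqrt{(\log n)/n}+\|v\|_\infty n^{-1}\log^2n\big),$$

except with probability $Cn^{-3}$. Use (16), $\|d_r\|_\infty\le L$ and $n\sqrt r\ge n^{1/4}$. With probability $1-O(1/n)$, we obtain

$$\big|S(r)-S_0+\|d_r\|_2^2\big|\le\tfrac12\|d_r\|_2^2+C_0\operatorname{pen}(r)\qquad(r\in\mathcal R).\tag{17}$$

Comparing the criterion at $\hat r$ and $r_0$, and using (15), gives

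$$\tfrac12\|d_{\hat r}\|_2^2+C_0\operatorname{pen}(\hat r)\le\tfrac32\|d_{r_0}\|_2^2+3C_0\operatorname{pen}(r_0)\le C\operatorname{pen}(\rho).$$

In particular,

$$\|\bar f_{\hat r}-f\|_2^2\le C\operatorname{pen}(\rho),\qquad1+\frac1{n\hat r}\le C\Big(1+\frac1{n\rho}\Big).\tag{18}$$

*Step 4: bias and variance.* Condition on the first four subsamples and put $r=\hat r$. Truncation cannot increase the error, so consider (9) before truncation. The estimate $\hat A_1(W)$ is unbiased and has variance at most $C/n$. The biases of $\hat A_2(W)$ and $\hat A_3(W)$ are

$$-\int_W(f-\bar f_r)^2\qquad\text{and}\qquad-\int_W(f-\bar f_r)^2(f+2\bar f_r).$$

Both are $O(\|\bar f_r-f\|_2^2)$.

For a fixed bounded $v\in L^2$, Lemma 2.2 gives

$$\operatorname{Var}(P_7v)+\operatorname{Var}\langle v,f_a\rangle\le C\|v\|_2^2/n,\qquad a=5,6,7.\tag{19}$$

The same lemma shows that $\mu(x):=Ef_a(x)^2\le\bar f_r(x)^2+Cn^{-1}(K_r^2*b)(x)$. Thus $\|\mu\|_1+\|\mu\|_\infty\le C\lambda$, where $\lambda=1+1/(nr)$. Average over subsamples $7,6,5$ in turn, using (19) and the conditional variance formula. This gives

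$$\operatorname{Var}\hat A_3(W)\le\frac Cn\Big(\int\mu^2+\int\mu+1\Big)\le\frac{C\lambda^2}n,\qquad\operatorname{Var}\hat A_2(W)\le\frac Cn\Big(\int\mu+1\Big)\le\frac{C\lambda}n.$$

Step 1 now proves the known case, and (18) proves the unknown case. □

## 3. Estimators for residual and past varextropy

Fix $p\in(0,1]$. Define $\widehat{VJ}_W$ by substituting $\max\{p,\hat A_1(W)\}$, $\hat A_2(W)$ and $\hat A_3(W)$ in (2).

**Theorem 3.1.** *Assume B₁ and B₂, and let $n$ be large. Let $W=(t,\infty)$ or $W=(-\infty,t]$, with $P(X\in W)\ge p$. The root mean squared error of $\widehat{VJ}_W$ is at most $Cp^{-5}\Delta_n(\rho)$ for known $\rho$ and $Cp^{-5}\Delta_n^*(\rho)$ for unknown $\rho$.*

*Proof.* The right side of (2) has Lipschitz constant at most $Cp^{-5}$ on $[p,1]\times[0,L]\times[0,L^2]$. Apply Theorem 2.3 if $\rho\ge n^{-3/2}$, and boundedness of this set otherwise. □

## 4. Minimax lower bounds

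We use the method of two priors; see Tsybakov [13, Chapter 2]. Suppose that the two mixture laws of the sample have total variation distance at most $1/2$. Suppose also that there are two sets at distance $\Delta$, each containing the target with probability at least $7/8$ under the corresponding prior. Given an estimator, the test that selects the nearer set has error probabilities summing to at least $1/2$. The probabilities of an estimation error of at least $\Delta/2$ therefore sum to at least $1/4$. Hence the minimax risk is at least $c\Delta$.

Moment matching and random sign perturbations are standard ways to construct such priors. Here the perturbations must also survive the convolution in (6).

**Theorem 4.1.** *For large $n$ and all $0<\rho\le\bar\rho$, we have $R_n(\rho)\ge c\Delta_n(\rho)$.*

*Proof.* *The term $n^{-1/2}$.* Take exponential innovations with mean $\sigma\in\{1,\,1+c_1n^{-1/2}\}$. Since $\rho$ is known, the sample is equivalent to the independent variables $X_0,\epsilon_1,\dots,\epsilon_n$. The Kullback–Leibler divergence between the two innovation samples is at most $Cc_1^2$. For a standard exponential $\epsilon$ and $z\ge0$, the laws of $\epsilon+z$ and $\sigma(\epsilon+z)$ are within total variation $C(\sigma-1)(1+z)$. Averaging over $z$ shows that the two laws of $X_0$ are within $Cc_1n^{-1/2}$. Thus the sample laws are within $1/2$ for small $c_1$.

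Varextropy is proportional to $\sigma^{-2}$, so it remains to bound it away from zero when $\sigma=1$. Lemma 2.1(i) gives $Ef(X)=\int f^2\ge c_2>0$, and a constant $t>0$ such that $f\le c_2/2$ on $(t,\infty)$. Since $P(X>t)\ge e^{-t}$, we have $\operatorname{Var}f(X)\ge e^{-t}c_2^2/4$. Hence $R_n(\rho)\ge cn^{-1/2}$.

*The term $\min\{1,\rho^{-1}n^{-3/2}\}$.* We may now assume $\rho\le1/n$. Let

$$h=2\cdot1_{[0,1/3)}-1_{[1/3,1)},\qquad\Gamma(t)=\int\Big(\int_0^1h(x-ty)\,dy\Big)^3dx.$$

Then $\int h=0$ and $\Gamma(0)=2$. By continuity, there is $\kappa\in(0,1/6)$ with $\Gamma\ge1$ on $[0,\kappa]$. Put

$$m=\lfloor\kappa/\rho\rfloor\ge\kappa n/2,\qquad\delta^3=c_3\min\{1,mn^{-3/2}\},$$

where $c_3$ is small enough that $\delta\le1/8$. Let $U$ be uniform on $[0,1]$, and let $\xi_k$ be independent copies of $\xi=h(U)$. Thus $E\xi=0$ and $E\xi^3=2$. The two priors are the laws of

$$g_\pm(x)=1_{[0,1)}(x)\pm\delta\sum_{k=0}^{m-1}\xi_kh(mx-k).\tag{20}$$

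These densities belong to $\mathcal G$, and $0\le X\le2$ under all of them.

By (6), $\|f-1_{[0,1]}\|_1\le4\delta+4\rho$. We may therefore replace $X_0$ by an independent uniform variable at a total variation cost of $2\delta+2\rho$ under each prior.

Each innovation falls in each cell $[k/m,(k+1)/m)$ with probability $1/m$, whatever the $\xi_k$. Given these cell labels, different cells are independent under both mixtures. In a cell containing $j$ innovations, their rescaled positions have joint density

$$p_\pm(y_1,\dots,y_j)=E\prod_{i=1}^j\{1\pm\delta\xi h(y_i)\}\ge2^{-j}.$$

In $p_+-p_-$, the terms of even degree in $\delta$ cancel and those of degree one vanish. So $p_+=p_-$ for $j\le2$, and $|p_+-p_-|\le2^{j+1}(4\delta)^3$ for all $j$. Bound the divergence in each cell by the $\chi^2$ divergence. Since $n/m\le2/\kappa$, the divergence between the two innovation mixtures is at most

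$$Cm\delta^6\sum_{j\ge3}\frac{(8n/m)^j}{j!}\le C\frac{n^3\delta^6}{m^2}\le Cc_3^2.$$

For small $c_3$, the sample mixtures are thus within total variation $1/2$.

To separate the targets, put $\tilde f(x)=\int_0^1g_\pm(x-\rho y)\,dy$. The distribution functions of $X$ and $U$ differ by at most $1/m+3\rho$. Moreover, $y\mapsto g_\pm(x-\rho y)$ is a step function with at most one jump in $[0,2]$. Hence (6) gives $\|f-\tilde f\|_\infty\le C/m$, and both densities are supported in $[0,2]$.

The prior mean of $\int\tilde f^2$ is the same for both signs. The prior means of $\int\tilde f^3$ differ by $4\delta^3\Gamma(m\rho)\ge4\delta^3$. Changing one $\xi_k$ changes either integral by at most $C\delta/m$, so the Efron–Stein inequality bounds their variances by $C\delta^2/m$. Since $m\ge cn$ and $\delta^3\ge cn^{-1/2}$,

$$\delta m^{-1/2}+m^{-1}=o(\delta^3),$$

uniformly in $\rho$. By (1) and Chebyshev's inequality, the targets are separated by $c\delta^3$ with prior probabilities tending to one. Finally, $\delta^3\asymp\min\{1,\rho^{-1}n^{-3/2}\}$. □

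**Theorem 4.2.** *For large $n$ and all $0<\rho\le\bar\rho$, we have $R_n^*(\rho)\ge c\Delta_n^*(\rho)$.*

*Proof.* In view of Theorem 4.1, it suffices to obtain the middle term of (5) when $n^{-3/2}\le\rho\le n^{-3/4}$. All asymptotic statements below are uniform in this range.

*Construction.* Let $M$ be the smallest odd integer exceeding $n^{1/10}$, and put

$$g_0(y)=(1-\cos2\pi My)\,1_{[0,1]}(y).$$

Both $g_0$ and $\sqrt{g_0}$ are Lipschitz on $\mathbb R$ with constant $CM$. Also $\int g_0^2=3/2$ and $\int g_0^3=5/2$. None of $M,2M,3M$ is divisible by $4$. Hence every bounded function $v$ of period $1/4$ satisfies

$$\int g_0^qv=\int g_0^q\cdot\int_0^1v,\qquad q=1,2,3.\tag{21}$$

Put $m=\lfloor1/(400\rho)\rfloor$ and $\delta^2=\sqrt{m\log n}/(4n)$. Then

$$\delta\log n\to0,\qquad nM^2\rho^2\to0,\qquad M\rho=o(\sqrt m/n).\tag{22}$$

For positive integers $j$, define coefficients and disjoint frequency bands by

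$$\rho_j=\frac M{4mj},\qquad F_j=\{4(mj+k):1\le k\le m\}.$$

The set $\mathcal J=\{j:\rho/2\le\rho_j\le\rho\}$ has at least $M$ elements. For $j\in\mathcal J$ and signs $\theta=(\theta_l)_{l\in F_j}$, let

$$p_{j,\theta}(y)=\sqrt{2/m}\sum_{l\in F_j}\theta_l\cos2\pi ly,\qquad g_{j,\theta}=g_0\,(1+\delta p_{j,\theta}).$$

For independent uniform signs, $P(|p_{j,\theta}(y)|>t)\le2e^{-t^2/4}$, and $|p_{j,\theta}'|$ is bounded by a fixed power of $n$. A union bound on a grid shows that $\|p_{j,\theta}\|_\infty\le\log n$ with probability $1-o(1)$. On this event, $g_{j,\theta}\in\mathcal G$ by (21) and (22).

The first prior is the point $(\rho,g_0)$. The second chooses $j$ uniformly from $\mathcal J$, chooses $\theta$ uniformly subject to $\|p_{j,\theta}\|_\infty\le\log n$, and uses $(\rho_j,g_{j,\theta})$.

*Separation.* Under $(\rho_j,g_{j,\theta})$ we have $0\le X\le2$, and (6) gives, uniformly in $x$,

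$$f(x)=g_0(x)\{1+\delta\tilde p(x)\}+O(M\rho),\qquad\tilde p(x)=E\,p_{j,\theta}(x-\rho_jX).\tag{23}$$

In particular, $\|f-g_0\|_1\to0$. The function $\tilde p$ has period $1/4$ and mean zero, is bounded by $\log n$, and satisfies

$$s:=\int_0^1\tilde p^2=\frac1m\sum_{l\in F_j}|\varphi_f(2\pi\rho_jl)|^2\le1.$$

For $l\in F_j$ we have $|\rho_jl-M|\le1/50$. Since $\varphi_{g_0}(2\pi M)=-1/2$ and $|\varphi_{g_0}'|\le1$, it follows that $s\ge1/9$ for large $n$. Equations (21)–(23) yield

$$A_2=\tfrac32(1+\delta^2s)+o(\delta^2),\qquad A_3=\tfrac52(1+3\delta^2s)+o(\delta^2).\tag{24}$$

Thus $4VJ(X)=\frac14+3\delta^2s+o(\delta^2)$. Under the first prior, $f=g_0+O(M\rho)$, so $4VJ(X)=\frac14+o(\delta^2)$.

*Indistinguishability.* Let $Q_0=g_0^{\otimes(n+1)}$. Let $Q_{j,\theta}$ be the Markov law with initial density $g_0$ and transition density

$$g_0(y)\{1+\delta p_{j,\theta}(y-\rho_jx)\}.$$

This integrates to one by (21). The true transition density has $g_0(y-\rho_jx)$ in place of $g_0(y)$. For $x\in[0,2]$, the squared Hellinger distance between the two is at most $CM^2\rho^2$. The Hellinger affinity of the path laws is therefore at least

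$$(1-o(1))(1-CM^2\rho^2)^n=1-o(1).$$

In the same way, the law under $(\rho,g_0)$ is within total variation $o(1)$ of $Q_0$.

Put $\Lambda_{j,\theta}=dQ_{j,\theta}/dQ_0$. Integrate out $X_n,\dots,X_1$ in turn, using (21) and the disjointness of the bands. This gives the exact formula

$$E_{Q_0}\Lambda_{j,\theta}\Lambda_{j',\theta'}=\begin{cases}1,&j\ne j',\\ (1+\delta^2\langle\theta,\theta'\rangle/m)^n,&j=j'.\end{cases}$$

For independent uniform signs, the second expression has mean at most $\exp\{n^2\delta^4/(2m)\}$. Conditioning the signs multiplies this bound by $1+o(1)$. Thus the mixture $\bar Q$ of the $Q_{j,\theta}$ satisfies

$$\chi^2(\bar Q,Q_0)\le\frac{(1+o(1))\exp\{n^2\delta^4/(2m)\}-1}{|\mathcal J|}.\tag{25}$$

The right side is at most $2n^{1/32}/M\to0$. Hence $R_n^*(\rho)\ge c\delta^2\ge c'\sqrt{\log n}/(n\sqrt\rho)$. □

Since $\Delta_n^*(\rho')\le2\Delta_n^*(\rho)$ for $\rho'\in[\rho/2,\rho]$, Theorems 2.3, 4.1 and 4.2 prove (4) and (5). The same arguments apply to extropy.

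**Corollary 4.3.** *For large $n$ and $2n^{-3/2}\le\rho\le\bar\rho$, the risks of Definition 1.1 with $J(X)$ in place of $VJ(X)$ have the respective orders*

$$\frac1{\sqrt n}+\frac1{n\sqrt\rho}\qquad\text{and}\qquad\frac1{\sqrt n}+\frac{\sqrt{\log n}}{n\sqrt\rho}.$$

*Proof.* The upper bounds are Theorem 2.3 with $q=2$. The exponential scale family gives the lower bound $cn^{-1/2}$, because $A_2\ge c$ is proportional to $\sigma^{-1}$. It remains to consider $\rho\le n^{-3/4}$. For an unknown coefficient, use (24) and (25).

For a known coefficient, repeat the proof of Theorem 4.2 with only the smallest $j\in\mathcal J$, with $\rho$ in place of $\rho_j$, and with $\delta^2=\sqrt m/(4n)$. We still have $|\rho l-M|\le8m\rho\le1/50$ for $l\in F_j$, so (24) holds with $s\ge1/9$. The bound (25) becomes $e^{1/32}-1+o(1)$, which is small enough. □

## 5. An example for the recursive kernel estimators

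The estimators of [15] are based on

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{\psi_j}K_0\Big(\frac{x-X_j}{\psi_j}\Big),$$

where $K_0$ is a fixed bounded density and the positive bandwidths satisfy $j\psi_j\to\infty$. One estimator is a quarter of the empirical variance of the leave-one-out values of $f_n$ at the observations. The other substitutes $f_n$ in (1), integrating over $(0,\infty)$.

Suppose that $K_0$ is Lipschitz, as is the Gaussian kernel used there. Since $\min_{j\le n}\psi_j$ is at least a constant multiple of $1/n$, the density estimates are $O(n)$. Moving each observation by at most $\eta$ changes their values by $O(n^2\eta)$, and hence changes either varextropy estimator by $O(n^3\eta)$. The following theorem therefore applies to both estimators, for every such bandwidth sequence.

**Theorem 5.1.** *Fix $a,a'>0$ and let $0<\rho=\rho_n\le n^{-a}$. If $T_n$ has Lipschitz constant $O(n^{a'})$ with respect to the maximum norm of the observations, then*

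$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal G}E_{\rho,g}|T_n-VJ(X)|>0.$$

*Proof.* Fix an integer $m>a'/a$. Consider the two densities

$$g(y)=Z^{-1}\Big(1+\sum_{k=1}^mc_k\cos(\rho^{-k}y)\Big)1_{[0,1]}(y),$$

where $c_k=1/(2m)$ for $k<m$, and $c_m$ is either $0$ or $1/(2m)$. The normalizing constants tend to one. For large $n$, both densities belong to $\mathcal G$ and exceed $1/3$ on $[0,1]$. Their distribution functions differ by $O(\rho^m)$. Quantile coupling of the innovations therefore gives two stationary processes that differ by $O(\rho^m)$ at every time. The two values of $T_n$ differ by $O(n^{a'}\rho^m)=o(1)$.

We have $\varphi_g(\rho^{-k})\to c_k/2$ for $1\le k\le m$, and $|\varphi_f(1)|\to2\sin(1/2)$. By (6),

$$c_k|\varphi_f(\rho^{1-k})|\longrightarrow b_k:=2\sin(1/2)\,c_k(4m)^{1-k}.$$

For $2\rho\le x\le1$, (6) also gives

$$f(x)=Z^{-1}\Big(1+\sum_{k=1}^mc_k\operatorname{Re}\big\{e^{\mathrm i\rho^{-k}x}\,\overline{\varphi_f(\rho^{1-k})}\big\}\Big).$$

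The rest of the support has length $O(\rho)$. Expand the square and the cube of this expression. Every nonzero frequency tends to infinity in absolute value, and for large $n$ no signed sum of three of the frequencies $\rho^{-k}$ vanishes. Thus, with $s=\frac12\sum_kb_k^2\le1/8$,

$$A_2\to1+s,\qquad A_3\to1+3s,\qquad4VJ(X)\to s-s^2.$$

The two choices of $c_m$ give different values of $s$, and $s-s^2$ is strictly increasing on $[0,1/8]$. The targets therefore stay a positive distance apart, while the difference of the coupled estimates tends to zero. □

For example, when $\rho=n^{-1/2}$, the worst-case error of these recursive estimators does not tend to zero, whereas that of $\widehat{VJ}$ is $O(n^{-1/2})$.

## 6. Conclusion

For innovations under an exponential envelope and $0<\rho\le\bar\rho<1$, formulas (4) and (5) give the minimax risk for varextropy up to constant factors. Autoregressive dependence can replace smoothness at the root-$n$ rate down to $\rho\asymp1/n$ when the coefficient is known, and down to $\rho\asymp(\log n)/n$ when it is unknown. The upper bounds extend to residual and past varextropy when the conditioning event has probability bounded away from zero.

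Our estimator is designed to establish these rates, and it uses exact observations at very high frequencies. Theorem 5.1 shows that, for polynomially small $\rho$, no uniformly consistent estimator can have a polynomially bounded Lipschitz constant, so some sensitivity of this kind is unavoidable.
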